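# A Sharp Threshold for Approximate Inference over All Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering defines a Gibbs distribution over all clusterings of $N$ points. The cluster trellis computes its partition function $Z$ exactly, in exponential time. We identify a sharp boundary for approximating $Z$ in polynomial time. For weights in $[-1,1]$ and any fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves inverse-polynomial relative error whenever the weight matrix has spectral norm at most $(2-\varepsilon)\ln N$. The matrix may be dense and have entries of both signs. At norm $(2+\varepsilon)\ln N$, it is NP-hard to approximate $Z$ even within a factor $N^{cN}$, for some $c>0$.

The algorithm extends to data divided into small groups with arbitrary internal weights, provided the weights between groups satisfy a stability condition, a norm bound and a bound on repulsion. Its running time is then exponential only in the size of the largest group.

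## 1 Introduction

A probability for a clustering requires a normalizing sum over every partition of the data. Greenberg et al. [1] compute this sum, along with marginals and the maximal clustering, in $O(3^N)$ time using the *cluster trellis*. For larger datasets they keep only part of the trellis, which excludes some clusterings from the sum. This leaves a basic question. When does a polynomial amount of trellis information determine the partition function of the *full* distribution?

We study this question for their case study, correlation clustering [2]. The answer comes from comparing weight with entropy. A uniformly random clustering has about $N/\ln N$ clusters, so forcing $s$ given points together costs roughly $(s-1)\ln N$ in log-probability. Under bounds on the norm and on repulsion, we show that inference is tractable if no set of points gains more than a $1-\varepsilon$ fraction of this cost. It is NP-hard if the fraction may be $1+\varepsilon$.

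Our algorithm builds the trellis only on small subsets of the data. It combines the *logarithms* of their partition functions by inclusion–exclusion, so the result accounts for clusterings that appear nowhere in the stored trellis. We prove three results.

- Given groups of size at most $t$ that are stable in the sense of Definition 2, $Z$ can be approximated to inverse-polynomial relative error in time $2^{O(t)}N^{O(1)}$ (Theorem 1). Marginals follow (Fact 5).
- For bounded weights, spectral norm at most $(2-\varepsilon)\ln N$ suffices for polynomial time (Theorem 2).
- The constant 2 cannot be increased unless P = NP (Theorem 3).

The main difficulty is that a dense signed matrix of small norm can have absolute row sums of order $\sqrt N$. Standard convergence estimates pay for these row sums and reach only half of the threshold. We avoid this loss by treating small and large sets of points separately.

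These are approximation results under stated hypotheses. They do not improve the worst-case time for exact inference.

## 2 Uncertainty in Correlation Clustering

Let $D$ be a dataset of $N$ points, with symmetric weights $w_{uv}\in\mathbb Q\cup\{-\infty\}$ and $w_{uu}=0$. For a symmetric matrix $M$, write $M(C)$ for the sum of its entries over unordered pairs in $C$, and $\|M\|$ for its spectral norm. Let $W=(w_{uv})$.

**Definition 1 (Energy and partition function).** A cluster $C$ has energy $E(C)=e^{W(C)}$. A clustering $\mathcal C$ has energy $E(\mathcal C)=\prod_{C\in\mathcal C}E(C)$ and probability $E(\mathcal C)/Z(D)$. Here $Z(D)$ is the sum of $E(\mathcal C)$ over all clusterings of $D$.

**Definition 2 (Stable cores).** Fix $0<\varepsilon\le 1/2$ and put $\delta=\varepsilon/100$. A partition of $D$ into *cores* $D_1,\dots,D_m$ is *$\varepsilon$-stable* if the weights between different cores can be written as $w_{uv}=s_{uv}-r_{uv}$, with symmetric $s_{uv}\in\mathbb R$ and $r_{uv}\in[0,\infty]$, such that the following hold. Both $s$ and $r$ are set to zero inside cores, and $S=(s_{uv})$.

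1. Every core has at most $N^\delta$ points, and $\|S\|\le N^\delta$.
2. $\sum_v\min(1,r_{uv})\le N^{1-\varepsilon}$ for every $u$.
3. Every set $C$ that meets exactly $\kappa\ge1$ cores satisfies $S(C)\le(1-\varepsilon)(\kappa-1)\ln N$.

Weights inside a core are unrestricted. The algorithm needs the cores, but not the decomposition $w=s-r$. Throughout, $\varepsilon$ is a fixed rational and $N$ is sufficiently large in terms of $\varepsilon$. Smaller inputs are solved by the full trellis.

It is convenient to label clusters with colors. For $J\subseteq[m]$ and an integer $q\ge 0$, define

$$P_q(J)=\sum_{\mathcal C}q(q-1)\cdots(q-|\mathcal C|+1)\,E(\mathcal C),$$

where $\mathcal C$ ranges over the clusterings of $\bigcup_{i\in J}D_i$. This is the sum, over all $q$-colorings of those points, of the product of the energies of the color classes. We set $P_q(\emptyset)=1$.

**Fact 1.** $Z(D)=e^{-1}\sum_{q\ge0}P_q([m])/q!$.

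This is Dobiński's identity: $\sum_q q(q-1)\cdots(q-k+1)/q!=e$ for every $k$.

## 3 The Truncated Trellis

The *truncated trellis of order $d$* has a vertex for every set of points that meets at most $d$ cores. At vertex $U$ we store the total energy $Z_k(U)$ of the clusterings of $U$ into $k$ clusters, for each $k$. The recursion of [1], with a counter for clusters, fills in these values. For any $u\in U$,

$$Z_k(U)=\sum_{C:\ u\in C\subseteq U}E(C)\,Z_{k-1}(U\setminus C).$$

The stored values determine $P_q(J)$ for all $q$ and all $|J|\le d$.

### 3.1 Computing the Partition Function

Define

$$L_q(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\ln P_q(J').$$

Möbius inversion gives $\ln P_q([m])=\sum_J L_q(J)$. Algorithm 1 keeps the terms with $|J|\le d$.

> **Algorithm 1** ApproxPartition$(D_1,\dots,D_m,\eta)$
>
> 1. Set $d=\lceil(1+\ln(8/\eta)/\ln N)/\delta\rceil$ and $q_0=\lceil N^{1-2\delta}\rceil$.
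> 2. Build the truncated trellis of order $d$.
> 3. For $q=q_0,\dots,N^2$, set $\widehat P_q=\exp\sum_{|J|\le d}L_q(J)$.
> 4. Return $\ln\big(e^{-1}\sum_{q=q_0}^{N^2}\widehat P_q/q!\big)$.

**Theorem 1.** *Given $\varepsilon$-stable cores of size at most $t$, and $e^{-\sqrt N}\le\eta\le1/2$, Algorithm 1 deterministically computes $\ln Z(D)$ within additive error $\eta$. Its running time is*

$$(3^tN)^{O(1+\ln(1/\eta)/\ln N)}$$

*times a polynomial in the input length. The implied constant depends only on $\varepsilon$.*

For $t=O(\log N)$, this is polynomial in the input length and $1/\eta$. The proof rests on three facts. The first two concern the system obtained by fixing a clustering inside every core and contracting each of its clusters to one element.

**Definition 3 (Tame system).** A *tame system* is a set $V$ with $|V|\le N$, together with symmetric zero-diagonal matrices $S'=(s'_{ab})$ and $R'=(r'_{ab})$. The entries of $S'$ are real and those of $R'$ lie in $[0,\infty]$. We require

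$$\|S'\|\le N^{2\delta},\qquad \sum_b\min(1,r'_{ab})\le3N^{1-\varepsilon+\delta},\qquad S'(U)\le(1-\varepsilon)(|U|-1)\ln N$$

for all $a\in V$ and all nonempty $U\subseteq V$. Its energies are $E'(U)=e^{S'(U)-R'(U)}$.

The first fact bounds the total energy of single clusters. A set can have large weight only if it has a short description, and so there are few such sets.

**Fact 2.** *Let $H=e^2\lceil N^{4\delta}(1+\log_2N)^2\rceil$. In a tame system, for $0\le z\le N^{\varepsilon-1}/(2H)$,*

$$\sum_{C\subseteq V}e^{S'(C)}z^{|C|}\le2e^{HNz}.$$

Next, work with polynomials in variables $x_a$, $a\in V$, modulo the relations $x_a^2=0$. Write $x^U=\prod_{a\in U}x_a$, and define $\varphi$ by

$$I=\sum_{U\subseteq V}E'(U)x^U,\qquad \log I=\sum_a x_a+\sum_{|U|\ge2}\varphi(U)x^U.$$

The coefficient $\varphi(U)$ depends only on the weights inside $U$.

**Fact 3.** *Let $\rho=N^{-1+5\delta}$. In a tame system, every $a\in V$ satisfies*

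$$\sum_{U\ni a,\ |U|\ge2}|\varphi(U)|\,\rho^{|U|-1}\le N^{-\varepsilon/2}.$$

The last fact returns to the cores. Put $y_i(q)=\sum_{\pi}q^{|\pi|}E(\pi)$, summed over the clusterings $\pi$ of $D_i$.

**Fact 4.** *For $\varepsilon$-stable cores and $q\ge N^{1-2\delta}$, every $P_q(J)$ is positive. Moreover, for each core $i$,*

$$\sum_{J\ni i,\ |J|\ge2}|L_q(J)|\,N^{\delta|J|}\le1,$$

*and $\big|\ln P_q([m])-\sum_i\ln y_i(q)\big|\le mN^{-\delta}$.*

Appendices B–E prove these facts and Theorem 1.

### 3.2 Computing Marginals

**Fact 5.** *Under the hypotheses and time bound of Theorem 1, one can compute the probability that two given points share a cluster, within additive error $O(\eta)$. One can also compute the probability that a given set of at most $N/2$ points is a cluster, within relative error $O(\eta)$.*

## 4 The Computational Threshold

Write $w^+=\max(w,0)$ and $w^-=\max(-w,0)$. When the total attraction at each point is moderate, the cores can be found automatically.

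**Fact 6.** *Suppose $\sum_v w^+_{uv}\le N^\delta$ and $\sum_v\min(1,w^-_{uv})\le N^{1-\varepsilon}$ for all $u$. Let $b$ be rational with $0<b\le(1-\varepsilon)\ln N$. A partition $D_1,\dots,D_m$ maximizing $bm+\sum_iW^+(D_i)$ can be found in polynomial time. It is $\varepsilon$-stable provided its parts have at most $N^\delta$ points.*

**Theorem 2.** *Fix $0<\varepsilon\le1$ and $K>0$. In each of the following cases, $\ln Z(D)$ can be computed deterministically in polynomial time within additive error $N^{-K}$.*

*(a) The weights are finite and $\|W\|+\max_{u,v}w_{uv}\le(2-\varepsilon)\ln N$.*

*(b) Every $u$ satisfies $\sum_vw^+_{uv}\le(2-\varepsilon)\ln N$ and $\sum_v\min(1,w^-_{uv})\le N^{1-\varepsilon}$.*

For bounded weights, the term $\max w_{uv}$ in (a) is absorbed by halving $\varepsilon$. The constant 2 is optimal in both parts.

**Theorem 3.** *For every $0<\varepsilon\le1$ there is $c>0$ such that approximating $\ln Z(D)$ within additive error $cN\ln N$ is NP-hard. This holds for weights in $[-1,1]$ with $\sum_v|w_{uv}|\le(2+\varepsilon)\ln N$ for every $u$, and hence with $\|W\|\le(2+\varepsilon)\ln N$.*

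By inequality (3) in Appendix G, these instances satisfy Definition 2 with singleton cores once $1-\varepsilon$ is replaced by $1+\varepsilon$ in condition 3. The constant in that condition is therefore also optimal.

## 5 Related Work

**Exact inference.** Fast subset convolution [3] evaluates sums over clusterings in $2^N\mathrm{poly}(N)$ arithmetic operations. Kohonen and Corander [4] apply it to clustering posteriors. Recent subexponential algorithms compute partition functions of constraint systems with linear total width and narrow constraints [5], and approximate ferromagnetic Potts partition functions [6].

**Cluster expansions.** The closest work concerns Potts models with many colors. Sokal [7] and Jackson, Procacci and Sokal [8] prove convergence of expansions in $1/q$ under weighted degree conditions. Coulson et al. [9] obtain approximation algorithms for ferromagnetic models on graphs of bounded degree. Truncating a convergent expansion to obtain an algorithm is standard [10, 11], and we use the convergence criterion of Kotecký and Preiss [12].

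The tree-graph inequality of Procacci and Yuhjtman [13] already combines a stability hypothesis with absolute row sums. When those row sums are $N^{o(1)}$, it gives an estimate like Fact 3, so the sparse case of our algorithm is close to known methods. Now consider bounded weights of norm $\alpha\ln N$ with absolute row sums $N^{1/2+o(1)}$. That inequality then requires $N^{\alpha/2}N^{1/2}\ll N$, or $\alpha<1$. Facts 2 and 3 are the new steps that reach every $\alpha<2$. The encoding in Fact 2 is in the spirit of Kleitman and Winston [14], and its length is bounded by the classical Rademacher–Menshov dyadic argument.

**Spectral conditions.** For Ising models, Eldan, Koehler and Zeitouni [15] prove rapid mixing under a spectral condition. Galanis, Kalavasis and Kandiros [16] prove hardness under spectral constraints. Those results concern norms of constant order. Here the entropy of unrestricted clusterings moves the boundary to $2\ln N$.

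## 6 Conclusion

For bounded weights, approximating the partition function over all clusterings changes from polynomial time to NP-hard at spectral norm $2\ln N$. Below this value, a trellis of polynomial size determines the partition function to inverse-polynomial relative error.

The polynomial has a large degree, and we make no claim about practical speed. Our hypotheses exclude constant repulsion between a constant fraction of all pairs. Handling that case, and sampling clusterings up to the threshold, are not addressed here.

## A Notation

| Symbol | Description |
|---|---|
| $D_1,\dots,D_m$ | the cores |
| $J$ | a set of core indices |
| $P_q(J)$ | partition function with $q$ colors on the cores in $J$ |
| $L_q$ | Möbius transform of $\ln P_q$ |
| $V,S',R',E'$ | a tame system and its energies |
| $\varphi(U)$ | coefficient of $x^U$ in $\log I$, for $\lvert U\rvert\ge2$ |
| $\delta,\ \rho,\ B$ | $\varepsilon/100,\ N^{-1+5\delta},\ N^{10\delta}$ |

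To obtain Fact 5, we prove Fact 4 and Theorem 1 under slightly weaker assumptions. We treat $N$ as a parameter with $N/2\le|D|\le N$, and we allow the bound $2N^{1-\varepsilon}$ in condition 2 of Definition 2.

## B Proof of Fact 2

*Proof.* Order $V$. For $A\subseteq V$, put $h_A(u)=\sum_{a\in A}s'_{ua}$. Given a set $C$ of size $j\ge1$, start with $A=\emptyset$ and repeat the following until $A=C$.

- If some $u\notin A$ has not been queried and has $|h_A(u)|\ge1$, query the least such $u$. Record whether $u\in C$, and add it to $A$ if so.
- Otherwise, add the least element of $C\setminus A$ to $A$, and call it a *seed*.

Suppose there are $k$ seeds. Let $C_i$ consist of the $i$th seed and the elements added after it and before the next seed.

*Weight.* Just before the $i$th seed is added, no element of $C\setminus A$ has been queried. Each such element therefore has $|h_A(u)|<1$. Hence

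$$S'(C)=\sum_{i=1}^kS'(C_i)+\sum_{i=1}^k\sum_{u\in C_i}h_{C_1\cup\dots\cup C_{i-1}}(u)\le(1-\varepsilon)(j-k)\ln N+j.$$

*Number of queries.* List $C$ in order of insertion, and put $\lambda=1+\log_2N$. Every prefix $A$ of the list is a disjoint union of at most $\lambda$ dyadic intervals. By Cauchy–Schwarz,

$$\max_A h_A(u)^2\le\lambda\sum_Qh_Q(u)^2,$$

where $Q$ ranges over all dyadic intervals contained in the list. We have $\sum_uh_Q(u)^2\le\|S'\|^2|Q|$ and $\sum_Q|Q|\le\lambda j$. Every queried element has $\max_Ah_A(u)^2\ge1$. So there are at most $M=\lceil\lambda^2N^{4\delta}\rceil j$ queries.

*Number of sets.* The set of seeds and the positions of the $j-k$ positive answers determine $C$. Indeed, the procedure can be replayed, because the next seed is always the least seed not yet used. The number of sets with parameters $j,k$ is therefore at most

$$\binom Nk\binom M{j-k}\le\frac{N^k}{k!}\Big(\frac{eM}{j}\Big)^j=\frac{N^k}{k!}\Big(\frac He\Big)^j.$$

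Combining this with the weight bound and writing $i=j-k$ gives

$$\sum_Ce^{S'(C)}z^{|C|}\le\sum_{k\ge0}\frac{(HNz)^k}{k!}\sum_{i\ge0}(HzN^{1-\varepsilon})^i\le2e^{HNz}.\qquad\square$$

## C Proof of Fact 3

*Proof.* Let $\Psi=I\prod_a(1-x_a)=\sum_U\psi(U)x^U$. Since $1-x_a=e^{-x_a}$ in our algebra,

$$\log\Psi=\sum_{|U|\ge2}\varphi(U)x^U,\qquad \psi(U)=\sum_{C\subseteq U}(-1)^{|U\setminus C|}E'(C).$$

We bound $\psi$ separately on sets larger and smaller than $B=N^{10\delta}$, and then take the logarithm.

**Large sets.** Fact 2 applies with $z=2\rho$, and $E'(C)\le e^{S'(C)}$. Thus

$$\sum_U|\psi(U)|(2\rho)^{|U|}\le(1+2\rho)^N\sum_CE'(C)(2\rho)^{|C|}\le2e^{2(H+1)N\rho}.$$

The exponent is $O(N^{9\delta}\log^2N)=o(B)$. It follows that

$$\sum_{|U|>B}|\psi(U)|\rho^{|U|}\le2^{-B/2}.\tag{1}$$

**Small sets.** Call a pair *heavy* if $|s'_{ab}|\ge1/B$. Each row of $S'$ has Euclidean norm at most $N^{2\delta}$, so each element lies in at most $N^{24\delta}$ heavy pairs. Let $S^*$ agree with $S'$ on heavy pairs and vanish elsewhere. Define

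$$1+f_{ab}=e^{s'_{ab}-s^*_{ab}-r'_{ab}},\qquad g_{ab}=|f_{ab}|+N^{1-\varepsilon}\,\mathbf 1[ab\text{ is heavy}].$$

Then $0\le1+f_{ab}\le e^{1/B}$ and $|f_{ab}|\le2|s'_{ab}|+\min(1,r'_{ab})$. Every row sum of $g$ is at most

$$2N^{1/2+2\delta}+3N^{1-\varepsilon+\delta}+N^{1-\varepsilon+24\delta}\le\Gamma:=2N^{1-\varepsilon+24\delta}.$$

We claim that for $1\le|U|\le B$,

$$|\psi(U)|\le(2e)^{|U|}\sum_F\prod_{p\in F}g_p,\tag{2}$$

where $F$ ranges over the forests on $U$ with no isolated vertex.

Let $U_1,U_2,\dots$ be the components of the graph of heavy pairs on $U$. Let $F_0$ consist of a spanning tree of each component. For $C\subseteq U$, tameness gives

$$S^*(C\cap U_i)\le S'(C\cap U_i)+\frac{|U_i|^2}{2B}\le(1-\varepsilon)(|U_i|-1)\ln N+\frac{|U_i|}2.$$

Therefore $e^{S^*(C)}\le e^{|U|/2}\prod_{p\in F_0}g_p$. Also, any product of factors $1+f_p$ over distinct pairs in $U$ is at most $e^{|U|/2}$.

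Put $\alpha_p(C)=f_p\mathbf 1[p\subseteq C]$. For a forest $F\supseteq F_0$ and a set $\mathcal P$ of pairs in $U$, define

$$T(F,\mathcal P)=\sum_{C\subseteq U}(-1)^{|U\setminus C|}e^{S^*(C)}\prod_{p\in F\setminus F_0}\alpha_p(C)\prod_{p\in\mathcal P}(1+\alpha_p(C)).$$

Then $\psi(U)=T(F_0,\binom U2)$. Suppose $F$ has an isolated vertex $a$, and let $p_1,\dots,p_k$ be the pairs in $\mathcal P$ that contain $a$. Expand

$$\prod_{i=1}^k(1+\alpha_{p_i})=1+\sum_{i=1}^k\alpha_{p_i}\prod_{i'<i}(1+\alpha_{p_{i'}}).$$

The term 1 contributes zero, because adding $a$ to $C$ changes only the sign of the summand. Hence

$$T(F,\mathcal P)=\sum_{i=1}^kT\big(F\cup\{p_i\},\ \mathcal P\setminus\{p_i,\dots,p_k\}\big).$$

Each $F\cup\{p_i\}$ is a forest, since $a$ was isolated. Repeat until no isolated vertex remains.

No final forest occurs twice: branch $i$ contains $p_i$, whereas an earlier branch can never acquire it. Each final term has $2^{|U|}$ summands, each of absolute value at most $e^{|U|}\prod_{p\in F}g_p$. This proves (2).

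By Cayley's formula, the trees with $k$ edges through a fixed element have total $g$-weight at most $(k+1)^{k-1}\Gamma^k/k!\le(e\Gamma)^k$. Give each vertex an additional weight $2e\rho$. Since $\Gamma\rho=o(1)$, the trees with at least one edge through a fixed element then have total weight at most some $\tau=O(\Gamma\rho^2)$. Note that

$$N\tau=O(N^{-\varepsilon+34\delta})=o(1).$$

The forests without isolated vertices that contain $a$ have total weight at most $\tau e^{N\tau}\le2\tau$. Together with (1) and (2), this gives

$$\sum_{U\ni a}|\psi(U)|\rho^{|U|}\le2\tau+2^{-B/2}=O(\rho N^{-\varepsilon+29\delta}).$$

**The logarithm.** The norm $\|\sum_Uc_Ux^U\|_\rho=\sum_U|c_U|\rho^{|U|}$ is submultiplicative. Summing the last bound over $a$ gives $\|\Psi-1\|_\rho\le1/2$, so $\|\Psi^{-1}\|_\rho\le2$.

Let $\partial_a$ be the linear map that keeps the monomials containing $x_a$ and deletes the others. It is a derivation of our algebra, so $\partial_a\log\Psi=\Psi^{-1}\partial_a\Psi$. Therefore

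$$\sum_{U\ni a,\ |U|\ge2}|\varphi(U)|\rho^{|U|}\le2\|\partial_a\Psi\|_\rho\le\rho N^{-\varepsilon/2}.\qquad\square$$

## D Proof of Fact 4

We use the following case of the Kotecký–Preiss theorem [12].

> Let $\theta\ge1$, and let $\zeta(J)$ be a real number for each nonempty $J\subseteq[m]$. Let $\Xi(J)$ be the sum of $\prod_l\zeta(J_l)$ over all collections of pairwise disjoint nonempty subsets $J_l$ of $J$. Suppose $\sum_{J\ni i}|\zeta(J)|(e\theta)^{|J|}\le1$ for every $i$. Then every $\Xi(J)$ is positive, and $\ln\Xi(J)=\sum_{\emptyset\ne J'\subseteq J}\ell(J')$ for numbers $\ell$ with $\sum_{J\ni i}|\ell(J)|\theta^{|J|}\le1$ for every $i$.

This is their theorem with $a(J)=|J|$ and $d(J)=|J|\ln\theta$, after collecting the terms of the expansion by their union.

*Proof.* Independently for each $i$, choose a clustering $\pi_i$ of $D_i$ with probability $q^{|\pi_i|}E(\pi_i)/y_i(q)$. Call its clusters *fragments*, and let $V$ be the set of all fragments.

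For fragments $a,b$ in different cores, let $s'_{ab}$ and $r'_{ab}$ be the sums of $s_{uv}$ and $r_{uv}$ over $u\in a$, $v\in b$. For distinct fragments in one core, put $s'_{ab}=0$ and $r'_{ab}=\infty$. This system is tame:

- We have $S'=X^\top SX$, where the point–fragment incidence matrix $X$ has $\|X\|^2\le N^\delta$.
- The row sums of $\min(1,r')$ are at most $N^\delta(2N^{1-\varepsilon}+1)$.
- A set $U$ of fragments meets at most $|U|$ cores.

A coloring of the points is the same as a choice of the $\pi_i$ together with a coloring of the fragments that uses distinct colors within each core. Let $V_J$ be the set of fragments in the cores of $J$. Then

$$\Xi(J):=\frac{P_q(J)}{\prod_{i\in J}y_i(q)}=\mathbb E\Big[q^{-|V_J|}\,[x^{V_J}]\,I^q\Big]=\mathbb E\sum_{\mathcal U}\prod_{U\in\mathcal U}\varphi(U)q^{1-|U|}.$$

Here $\mathcal U$ ranges over families of disjoint subsets of $V_J$, each of size at least two. The last equality follows by expanding $I^q=\exp(q\log I)$.

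Call two members of a family *adjacent* if they meet a common core. Let $\zeta(J)$ be the last expectation, restricted to nonempty connected families that meet exactly the cores in $J$. The sum inside that expectation depends only on $(\pi_i)_{i\in J}$. Splitting families into components and using independence shows that $\Xi$ has the form in the quoted theorem.

It remains to check the hypothesis with $\theta=N^\delta$. Fix the fragments, and put $b(U)=|\varphi(U)|(\rho/2)^{|U|-1}$. A family that meets exactly the cores in $J$ has $|J|\le2\sum_U(|U|-1)$. Also $e^2\theta^2/q\le\rho/2$. Therefore

$$(e\theta)^{|J|}\prod_U|\varphi(U)|q^{1-|U|}\le\prod_Ub(U).$$

Say that a family has *depth at most $h$ from core $i$* if each member ends a path of at most $h$ successively adjacent members, the first of which meets core $i$. Let $Y_h$ be the maximum over $i$ of the total $b$-weight of these families, including the empty family. Thus $Y_0=1$.

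Breadth-first search splits a family of depth at most $h+1$ into two parts. The first consists of the members $U$ that meet core $i$. The second consists of one family of depth at most $h$ for each such $U$ and each other core that $U$ meets. If $Y_h\le2$, Fact 3 gives

$$Y_{h+1}\le\max_i\ \exp\sum_{U\text{ meets core }i}b(U)2^{|U|-1}\le\exp(N^{\delta-\varepsilon/2})\le2.$$

So the nonempty connected families meeting core $i$ have total $b$-weight at most 1. Taking expectations verifies the hypothesis.

Finally, Möbius inversion gives $\ell(J)=L_q(J)$ for $|J|\ge2$. Also $|\ln\Xi([m])|\le\sum_J|\ell(J)|\le m/\theta$. $\square$

## E Proof of Theorem 1

*Proof.* Write $P_q=P_q([m])$ and $Z=Z(D)$. For $q\ge q_0$, Fact 4 gives

$$|\ln\widehat P_q-\ln P_q|\le mN^{-\delta d}\le\eta/8.$$

We next bound the terms of Fact 1 that the algorithm omits. Since $P_q\le q^NZ$, the terms with $q>N^2$ contribute at most $2^{-N}Z$.

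Since $P_q$ is nondecreasing in $q$, the terms with $q<q_0$ contribute at most $P_{q_0}$. Each core satisfies $y_i(2q_0)\ge2y_i(q_0)$. Facts 4 and 1 therefore give

$$P_{q_0}\le2^{-m}e^{2mN^{-\delta}}P_{2q_0}\le2^{-m}e^{2mN^{-\delta}+1}(2q_0)!\,Z.$$

We have $m\ge N^{1-\delta}/2$ and $\ln\big((2q_0)!\big)=O(N^{1-2\delta}\ln N)=o(m)$. Hence $P_{q_0}\le e^{-m/2}Z$. As $\eta\ge e^{-\sqrt N}$, the omitted terms total at most $\eta Z/4$. In exact arithmetic, the output is thus within $\eta/2$ of $\ln Z$.

There are at most $(N+1)^d$ sets $J$ with $|J|\le d$. Each needs $3^{td}\mathrm{poly}(N)$ operations. Every $P_q(J)$ is a sum of products of nonnegative numbers. Floating-point arithmetic with polynomially many bits therefore computes $\ln P_q(J)$ within $\eta(2N+2)^{-d-1}$. This keeps the total rounding error below $\eta/2$. Substituting the value of $d$ gives the running time. $\square$

## F Proof of Fact 5

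*Proof.* Let $Z^{uv}$ be the partition function after setting $w_{uv}=-\infty$. The probability that $u$ and $v$ share a cluster is $1-Z^{uv}/Z(D)$. The change adds at most 1 to each sum in condition 2 of Definition 2.

The probability that $C$ is a cluster is $E(C)Z(D\setminus C)/Z(D)$. Deleting $C$ preserves all three conditions with the original parameter $N$.

Both modified instances satisfy the assumptions in Appendix A, so Theorem 1 applies. $\square$

## G Proofs of Fact 6 and Theorem 2

*Proof of Fact 6.* For nonnegative edge weights, a partition maximizing the number of parts plus the total weight inside parts can be found in polynomial time [17]. Apply this to the weights $w^+/b$.

Between cores, take $s=w^+$ and $r=w^-$. The bound on row sums gives $\|S\|\le N^\delta$, and condition 2 is assumed. Merging $\kappa$ cores cannot improve the objective, so the total $s$-weight among them is at most $b(\kappa-1)$. Since $s\ge0$, condition 3 follows. $\square$

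*Proof of Theorem 2.* (a) Let $a=\max w_{uv}\ge0$. A set $C$ of size $j\ge1$ satisfies

$$W(C)\le\tfrac12\min\big(aj(j-1),\ \|W\|j\big)\le\tfrac12(\|W\|+a)(j-1).\tag{3}$$

For the second inequality, use the first term of the minimum when $aj\le\|W\|+a$, and the second term otherwise. Thus singleton cores are $(\varepsilon/2)$-stable, with $S=W$ and $r=0$. Apply Theorem 1.

(b) Apply Fact 6 with parameter $\varepsilon/4$ and a rational $b$ between $(1-\varepsilon/3)\ln N$ and $(1-\varepsilon/4)\ln N$. Splitting a core of size $j$ into singletons cannot improve the objective, so

$$b(j-1)\le(1-\varepsilon/2)\,j\ln N.$$

Hence $j\le6/\varepsilon$. The cores are stable and of constant size, and Theorem 1 applies. $\square$

## H Proof of Theorem 3

*Proof.* There is $c_0>0$ such that approximating the maximum cut of a cubic graph within a factor $1+c_0$ is NP-hard [18]. Let $G$ be a cubic graph with $\nu$ vertices.

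**A clustering instance of bounded degree.** For each vertex $v$, create nodes $x_v,p_v,p'_v$ with weights

$$\omega(x_v,p_v)=\omega(x_v,p'_v)=3,\qquad\omega(p_v,p'_v)=-6.$$

For each edge $uv$, set

$$\omega(p_u,p_v)=\omega(p'_u,p'_v)=1,\qquad\omega(x_u,x_v)=-1.$$

All other weights are zero. There are $n=3\nu$ nodes, and the absolute row sums are at most 12. Let $\mathrm{OPT}$ be the largest total within-cluster weight of a clustering. We claim that

$$\mathrm{OPT}=3\nu+3\nu/2+\mathrm{maxcut}(G).$$

For the lower bound, put all $p_v$ in one cluster and all $p'_v$ in another. Place the $x_v$ according to a maximum cut.

For the upper bound, call $v$ *proper* if $x_v$ shares a cluster with exactly one of $p_v,p'_v$. This defines a side for each proper vertex. Assign the other vertices arbitrary sides.

The three nodes of a proper vertex contribute 3, and those of an improper vertex contribute at most 0. The three pairs belonging to an edge contribute at most 2. They contribute at most 1 if both endpoints are proper and on the same side. Each improper vertex thus loses at least 3 and gains at most 1 on each of its three edges. The claim follows.

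**Replacing nodes by cliques.** Replace each node by a group of $k=\lceil(2+0.6\varepsilon)\ln n\rceil$ points, so that $N=nk$. For large $n$,

$$(2+\varepsilon/2)\ln N\le k\le(2+0.7\varepsilon)\ln N.$$

Give weight 1 to pairs inside a group. Give weight $\beta\omega(a,b)$ to pairs between groups $a$ and $b$, where $\beta=\varepsilon/150$. The total absolute weight from a point to other groups is at most $12\beta k\le(\varepsilon/4)\ln N$. So the weights satisfy the bounds in the theorem.

Put $\Phi=n\binom k2+\beta k^2\,\mathrm{OPT}$. An optimal clustering of the nodes gives $Z(D)\ge e^\Phi$.

Now consider any clustering $\mathcal C$ of the points. Suppose $z_a$ points of group $a$ lie outside the largest part into which $\mathcal C$ divides that group. Each point of the group is then separated from at least $z_a$ others in it. The group loses internal weight at least

$$kz_a/2\ge(1+\varepsilon/4)z_a\ln N.$$

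Move these points to the cluster of their group's largest part. This changes the weight between groups by at most $(\varepsilon/4)\ln N\sum_az_a$, and it produces a clustering that keeps every group whole. Consequently

$$E(\mathcal C)\le e^\Phi N^{-\sum_az_a}.$$

There are at most $k^N$ ways to divide the groups. A given division has at most $n+\sum_az_a$ parts, so it arises from at most $N^{n+\sum_az_a}$ clusterings. Summing gives

$$0\le\ln Z(D)-\Phi\le N\ln k+n\ln N=O(N\ln\ln N).$$

An estimate of $\ln Z(D)$ within $cN\ln N$ therefore determines $\mathrm{maxcut}(G)$ within $(c/(2\beta)+o(1))n$. Since $\mathrm{maxcut}(G)\ge n/4$, a sufficiently small constant $c$ yields a $(1+c_0)$-approximation. $\square$
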